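# Oracle Complexity of Wireless α-Fair Utility Maximization With General Monotonic Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nonlinear Perron–Frobenius theory solves wireless max–min utility problems under general monotonic constraints, which it uses only as a black box. This paper determines how far that result extends to α-fairness, whose limit as α → ∞ is max–min fairness. Fix any $L$-user network whose utilities come from a continuous standard interference mapping. Charge one call for each constraint evaluation or exact weighted max–min solution. We show that the worst-case number of calls that a randomized algorithm needs to reach a fraction θ of the optimal α-fair mean is, within an absolute constant factor, $M=(1-\theta^{|\alpha-1|})^{-(L-1)}$ for α > 1 and $M+L$ for 0 ≤ α < 1. For α = 1, no finite number suffices. Running the max–min solver with suitable random weights attains these bounds. For a single concave constraint and α > 0, α ≠ 1, we prove an exponential lower bound with an explicit smaller base. This base is exact for linear interference-free utilities.**

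***Index Terms*— α-fairness, monotonic optimization, nonlinear Perron–Frobenius theory, oracle complexity, power control.**

## I. Introduction

Transmit powers in a wireless network are limited by amplifier nonlinearities, energy prices and the protection of other systems. Such limits are monotonic in the powers, but they may be nonconvex and may have no closed form. An algorithm that only needs to evaluate them is therefore valuable.

The usual way to trade efficiency against fairness is the α-fair family [2]. It contains total utility (α = 0), proportional fairness (α = 1), harmonic fairness (α = 2) and max–min fairness (α → ∞). With linear power limits on a single carrier, the standard problems with α ≥ 1 become convex after a change of variables [3], [4]. Zheng, Hong, Tan, Hsieh and Lee [1] used a theorem of Krause [5] to show that, for max–min fairness, linear limits can be replaced by arbitrary monotonic ones. We ask what this replacement costs for finite α.

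Polyblock and branch-and-bound methods solve such problems with worst-case effort exponential in the number of users [6]–[8]. Exponential lower bounds for black-box nonconvex objectives are classical [9]. Neither gives the complexity of a specified fairness criterion. The closest sharp result we know is due to Esmer *et al.* [10]. They show that approximating the smallest member of a monotone set family on $L$ elements within a ratio $A$ takes $(1+(A-1)^{A-1}/A^A)^L$ membership queries, up to polynomial factors. Related oracle bounds for radii of convex bodies appear in [11]. Golovin and Zhang [12] analyze random max–min weights for approximating a Pareto frontier in hypervolume.

In this work, we determine the complexity of α-fairness within an absolute constant factor, simultaneously for all α, all accuracies and all networks satisfying Assumption 1 below. Harmonic fairness is the continuous counterpart of the problem in [10], and its base turns out to be $A/(A-1)$. At $A=2$, this is 2 instead of 1.25. We also treat a single concave constraint, a case for which [1] has a special normalization routine. The lower bounds concern black-box access, and their hard constraints confine the network to low powers.

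Several ingredients have earlier sources. Hiding a good solution behind a level set of the objective is a standard device [9]–[11]. For α < 1, our problem leads to fractional coverings [13] of a simplex by smaller homothets. Homothetic coverings of simplices are studied in [14], [15], and our claim on this geometric point is the constant-factor precision, not the exponential order. Our sparse weight distribution is the optimal input of the exponential noise channel [16]. Stable laws are a familiar tool for $\ell_p$ quantities [17].

Section II recalls the max–min solution, and Section III states the results. Sections IV and V give case studies and numerical values, and Section VI concludes. Proofs are collected in the Appendix.

*Notations:* Vector inequalities, quotients and powers are entrywise, and $\circ$ is the entrywise product. For $\mathbf x\in\mathbb R_+^L$, let $|\mathbf x|=\sum_i x_i$ and $\|\mathbf x\|_r=(\sum_i x_i^r)^{1/r}$. The latter is zero if $r<0$ and some entry vanishes. The simplex is $\Delta=\{\mathbf x\ge\mathbf 0:|\mathbf x|=1\}$.

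## II. Brief Review of Max–Min Fairness by Perron–Frobenius Theory

There are $L\ge2$ users with power vector $\mathbf p\in\mathbb R_+^L$.

**Assumption 1 (Network):** The utilities are $u_i(\mathbf p)=p_i/T_i(\mathbf p)$. The mapping $\mathbf T$ is continuous and nondecreasing, $\mathbf T(\mathbf 0)>\mathbf 0$, and $\mathbf T(\lambda\mathbf p)<\lambda\mathbf T(\mathbf p)$ for $\lambda>1$.

Thus $\mathbf T$ is a standard interference mapping [18]. Every continuous, strictly positive, concave mapping qualifies. This covers the signal-to-interference-and-noise ratio (SINR), throughput and Rayleigh outage utilities in Case Studies I, III and V of [1].

**Assumption 2 (Monotonic Constraints):** The functions $g_1,\dots,g_K$ are continuous and nondecreasing, and $g_k(\mathbf p)<g_k(\mathbf p')$ whenever $\mathbf p<\mathbf p'$. The feasible set $\mathcal P=\{\mathbf p\ge\mathbf 0:\mathbf g(\mathbf p)\le\bar{\mathbf g}\}$ is bounded and contains a positive vector.

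The *scale* $\beta(\mathbf p)=\inf\{t>0:\mathbf p/t\in\mathcal P\}$ is monotone, positively homogeneous and positive for $\mathbf p\neq\mathbf 0$.

**Theorem 1 ([1], [5]):** Under Assumptions 1 and 2, every nonzero $\mathbf w\ge\mathbf 0$ determines a unique pair $(\mathbf p(\mathbf w),\tau(\mathbf w))$ with $\beta(\mathbf p)=1$ and $\mathbf u(\mathbf p)=\tau\mathbf w$. The iteration
$$\mathbf p\leftarrow\frac{\mathbf w\circ\mathbf T(\mathbf p)}{\beta(\mathbf w\circ\mathbf T(\mathbf p))}\tag{1}$$
converges to $\mathbf p(\mathbf w)$, and
$$\tau(\mathbf w)=\max_{\mathbf p\in\mathcal P}\ \min_{i:w_i>0}\frac{u_i(\mathbf p)}{w_i}.\tag{2}$$

## III. General α-Fair Utility Optimization With Monotonic Constraints

### A. Problem Formulation

For $\alpha\ge0$, put $r=1-\alpha$. Let $W(\mathbf u)=\|\mathbf u\|_r$ if $\alpha\ne1$, and $W(\mathbf u)=(\prod_i u_i)^{1/L}$ if $\alpha=1$. The α-fair problem is
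$$W^*=\max_{\mathbf p\in\mathcal P}W(\mathbf u(\mathbf p)).$$
For $\alpha\neq1$, positive user priorities can be absorbed into $\mathbf T$.

Given $\theta\in(0,1)$, a vector $\mathbf p\in\mathcal P$ is *θ-optimal* if $W(\mathbf u(\mathbf p))\ge\theta W^*$. Such a vector is as good as giving every user the fraction θ of its utility at the optimum.

An algorithm knows $\mathbf T$, may be adaptive and randomized, and may compute without limit. It learns about the constraints through two kinds of call.

- A *max–min call* at $\mathbf w$ returns $\mathbf p(\mathbf w)$ exactly.
- A *local call* at $\mathbf p\ne\mathbf 0$ returns $\beta(\mathbf p)$ and the germ of $\mathbf g$ at $\mathbf p$, which includes its value and all existing derivatives.

The output must be the answer to a max–min call or the argument of a local call. This convention costs at most one extra call.

**Definition 1:** For a given network, $N(\theta)$ is the least number of calls with which some algorithm finds a θ-optimal vector with probability at least $1/2$, for all constraints satisfying Assumption 2. The number $N_c(\theta)$ is defined likewise for $K=1$ and concave $g_1$.

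For max–min fairness, one call suffices.

### B. General Solution and Its Optimality

For $\alpha\ne1$, write
$$a=\theta^{|\alpha-1|},\qquad b=1-a,\qquad M=b^{-(L-1)}.$$
Represent an optimal utility vector by $\mathbf z=(\mathbf u^*/W^*)^r\in\Delta$. Represent a weight vector with $W(\mathbf w)=1$ by $\mathbf y=\mathbf w^r\in\Delta$. The inequality $\theta\mathbf w\le\mathbf z^{1/r}$ is equivalent to
$$\mathbf y\ge a\mathbf z\quad(\alpha>1),\qquad\qquad\mathbf z\ge a\mathbf y\quad(\alpha<1).\tag{3}$$
When (3) holds, (2) gives $W(\mathbf u(\mathbf p(\mathbf w)))=\tau(\mathbf w)\ge\theta W^*$. The next lemma describes how likely (3) can be made.

**Definition 2:** The *sparse vector* $\mathbf V$ has independent entries. Each is zero with probability $b$ and is otherwise exponential with mean one.

**Lemma 1:** There is an absolute constant $C$ such that the following hold for all $L\ge2$ and $a\in(0,1)$.

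1) If $\mathbf U$ is uniform on $\Delta$, then $\Pr(\mathbf U\ge a\mathbf z)=1/M$ for all $\mathbf z\in\Delta$.
2) For all $\mathbf z\in\Delta$, $\Pr(\mathbf V\ne\mathbf 0,\ \mathbf z\ge a\mathbf V/|\mathbf V|)\ge a/M$. If $\max_i z_i\le a$, this probability is also at least $1/(150M)$.
3) Some random $\mathbf Z\in\Delta$ satisfies $\Pr(\mathbf y\ge a\mathbf Z)\le C/M$ for all $\mathbf y\in\Delta$.

Parts 1) and 2) lead to the following nonadaptive algorithm.

> **Algorithm 1: α-Fair Optimization by Random Max–Min Weights**
>
> 1) If $\alpha>1$, draw $\mathbf y$ uniformly from $\Delta$. If $\alpha<1$, draw $\mathbf V$ until it is nonzero and set $\mathbf y=\mathbf V/|\mathbf V|$.
> 2) Compute $\mathbf p(\mathbf y^{1/r})$ by (1).
> 3) Repeat independently, and return the vector with the largest objective value.

All our lower bounds use one reduction, which works for every network.

**Lemma 2:** Let Assumption 1 hold and let $0<\theta'<\theta$. Let $\varphi\not\equiv0$ be a random maximum of at most $L$ linear forms with nonnegative coefficients. Suppose that $\sup_{\boldsymbol\xi>\mathbf 0}W(\boldsymbol\xi)/\varphi(\boldsymbol\xi)\ge1$ almost surely, and that
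$$\Pr\big(\theta'\varphi(\boldsymbol\xi)<W(\boldsymbol\xi)\big)\le h\quad\text{for all }\boldsymbol\xi\ge\mathbf 0.$$
Then $N(\theta)\ge1/(2h)$. If $\varphi$ is always linear, then $N_c(\theta)\ge1/(2h)$.

**Theorem 2:** There is an absolute constant $c>0$ such that the following hold for every network satisfying Assumption 1 and every $\theta\in(0,1)$.

(a) If $\alpha>1$, then
$$cM\le N(\theta)\le\lceil M\ln2\rceil.$$

(b) If $0\le\alpha<1$, then
$$\tfrac12\max\{M,L\}\le N(\theta)\le\min\big\{\lceil a^{-1}M\ln2\rceil,\ L+105M\big\}.$$

(c) If $\alpha=1$, then $N(\theta)=N_c(\theta)=\infty$.

Algorithm 1 attains the upper bounds, provided that the $L$ unit vectors are added as weights for the bound $L+105M$.

Hence adaptivity and derivative information save at most a constant factor in the worst case. This applies to any polyblock or branch-and-bound method that accesses the constraints through the calls above. Part (c) uses the fact that Assumption 2 places no bound on the ratio between users' optimal utilities.

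### C. A Single Concave Constraint

Concavity of a constraint permits a fixed-point computation of its scale [1, Corollary 2]. We now show that it does not remove the exponential cost.

For $\alpha>0$, $\alpha\ne1$, put
$$\gamma=\max\{\alpha,1/\alpha\},\qquad q=\gamma-1,\qquad\sigma=q/\gamma,\qquad\mu=(\theta\sigma)^q/\gamma.$$
Then $r=-q$ if $\alpha>1$, and $r=\sigma$ if $\alpha<1$. Define
$$B=\sum_{k\ge0}\binom{\gamma k}{k}\mu^k=\frac1{1-\zeta},\quad\text{where }\zeta\in(0,1)\text{ solves }\ \zeta\Big(\frac{\gamma-\zeta}{q}\Big)^{q}=\theta^{q}.\tag{4}$$
The series has radius of convergence $\sigma^q/\gamma$. The second equality is the identity $\sum_k\binom{\gamma k}{k}(t(1-t)^{q})^k=1/(1-\gamma t)$ for $0\le t<1/\gamma$ [19, Sec. 5.4], taken at $t=\zeta/\gamma$.

Let $\nu_1$ be the positive σ-stable law [20], and let
$$\nu_2(dy)=\delta_0(dy)+\sum_{k\ge1}\frac{\mu^ky^{qk-1}}{k!\,\Gamma(qk)}\,dy.$$
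Their Laplace transforms are
$$\int e^{-xy}\nu_1(dx)=e^{-y^\sigma},\qquad\int e^{-xy}\nu_2(dy)=e^{\mu x^{-q}}.\tag{5}$$
Integrating $e^{-y^\sigma}$ against $\nu_2$ term by term gives the series (4). Thus $B^{-1}e^{-xy}\nu_1(dx)\nu_2(dy)$ is a probability law. Let $(X_i,Y_i)$, $i=1,\dots,L$, be independent pairs with this law.

For $\mathbf x>\mathbf 0$ and nonzero $\mathbf y\ge\mathbf 0$, set
$$\rho(\mathbf x,\mathbf y)=\frac{\|\mathbf x\|_{-q}\|\mathbf y\|_\sigma}{\mathbf x^\top\mathbf y},$$
and put $\rho(\mathbf x,\mathbf 0)=0$. By the reverse Hölder inequality, $\rho\le1$, and its supremum over positive values of either argument is one.

**Lemma 3:** Fix α and θ, and let $L\to\infty$. The following hold uniformly in $\mathbf x>\mathbf 0$ and nonzero $\mathbf y\ge\mathbf 0$.

1) Both $\Pr(\rho(\mathbf X,\mathbf y)\ge\theta)$ and $\Pr(\rho(\mathbf x,\mathbf Y)\ge\theta)$ are at least $B^{-L-o(L)}$.
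2) After conditioning $\mathbf X$ and $\mathbf Y$ on suitable fixed events, on which they are nonzero, both probabilities are $O(LB^{-L})$.

**Theorem 3:** Fix $\alpha>0$, $\alpha\neq1$, and $\theta\in(0,1)$. Every network satisfying Assumption 1 has
$$N_c(\theta)\ge B^{L-o(L)}.$$
If $\mathbf T$ is constant, then also $N_c(\theta)\le B^{L+o(L)}$. The $o(L)$ terms do not depend on the network.

The general base $1/b$ is invariant under $\alpha\mapsto2-\alpha$, whereas $B$ is invariant under $\alpha\mapsto1/\alpha$. For $\theta=1-\varepsilon$ and $\varepsilon\to0$,
$$\frac1b\sim\frac1{|\alpha-1|\,\varepsilon},\qquad B\sim\frac1{|\alpha-1|}\sqrt{\frac{\alpha}{2\varepsilon}}.$$

### D. Efficient Screening of the Weights

Most draws in Algorithm 1 can be rejected without running (1).

**Lemma 4:** Under Assumptions 1 and 2, let $\tau_0>0$. Then $\tau(\mathbf w)>\tau_0$ if and only if $\mathbf p=\tau_0\mathbf w\circ\mathbf T(\mathbf p)$ has a solution with $\beta(\mathbf p)<1$.

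This solution is unique when it exists [18], and it depends only on the known network. One local call therefore decides whether a draw improves on the current best value. The $n$th draw does so with probability at most $1/n$. Hence $N$ draws need at most $N$ local calls and, in expectation, at most $1+\ln N$ runs of (1).

## IV. Case Studies

### A. Case Study I: Sum Throughput With Black-Box Power Constraints

Take $u_i=\log(1+\mathsf{SINR}_i)$ and $\alpha=0$. For every channel matrix with positive direct gains and positive noise, Theorem 2 gives
$$\tfrac12\,\varepsilon^{-(L-1)}\le N(1-\varepsilon)\le\Big\lceil\frac{\ln2}{1-\varepsilon}\,\varepsilon^{-(L-1)}\Big\rceil.\tag{6}$$
As $\varepsilon\to0$, the ratio of the two bounds tends to $2\ln2<1.39$, for any number of users.

For comparison, consider all weights in $\Delta$ with denominator $n=\lceil(L-1)a/b\rceil$. Since $\sum_i\lfloor nz_i/a\rfloor\ge n$, one of them satisfies (3). This grid has $\binom{n+L-1}{L-1}$ points. Its exponential base exceeds the optimal one by the factor $a^{-a/b}$, which tends to $e$ as $\varepsilon\to0$.

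### B. Case Study II: Stochastic Interference Temperature Constraints

Take SINR utilities and $\alpha=2$. With known linear interference temperature limits, the problem is a geometric program [3]. With general monotonic constraints, it needs $\Theta(\varepsilon^{-(L-1)})$ calls. The hard feasible sets already arise from the type of stochastic constraint used in [1, Sec. IV-A].

**Corollary 1:** Fix a tolerance $\varepsilon_0\in(0,1/2]$. For algorithms that observe only scales and max–min answers, the lower bounds of Theorem 2 hold even for feasible sets of the form
$$\{\mathbf p:\Pr(\mathbf h^\top\mathbf p>1)\le\varepsilon_0\},$$
where the unknown random channel $\mathbf h\ge\mathbf 0$ takes finitely many values.

The corollary does not cover algorithms that can read the channel distribution.

### C. Case Study III: Criteria Close to Max–Min Fairness

Fix θ, and let $\alpha>1$ depend on $L$. By Theorem 2(a), polynomially many calls suffice exactly when $\theta^{\alpha-1}=O((\ln L)/L)$. Equivalently,
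$$\alpha\ge\frac{\ln L-\ln\ln L}{\ln(1/\theta)}-O(1).$$
This marks how far from max–min fairness the black-box approach of [1] remains efficient.

## V. Numerical Examples

The tables evaluate the formulas above and are not simulations.

**Table I. Calls for sum throughput**

| $L$ | θ | Lower bound in (6) | Algorithm 1 | Grid of Section IV-A |
|---|---|---|---|---|
| 5 | 0.9 | 5,000 | 7,702 | 91,390 |
| 10 | 0.5 | 256 | 710 | 48,620 |
| 10 | 0.8 | $9.8\times10^5$ | $1.7\times10^6$ | $8.9\times10^8$ |
| 20 | 0.5 | $2.6\times10^5$ | $7.3\times10^5$ | $3.5\times10^{10}$ |

**Table II. Exponential bases at θ = 0.9**

| α | 1/2 | 2 | 3 | 5 |
|---|---|---|---|---|
| General constraints, $1/b$ | 19.49 | 10.00 | 5.26 | 2.91 |
| One concave constraint, $B$ | 3.16 | 3.16 | 2.14 | 1.57 |

## VI. Conclusion

Under black-box monotonic constraints, every fixed finite α needs at least exponentially many calls at any fixed accuracy, while max–min fairness needs one. For α ≠ 1, repeating the algorithm of [1] with suitable weights is optimal within an absolute constant factor. For a single concave constraint, we obtained the exact exponential base for linear interference-free utilities. For other networks with a concave constraint, we proved that base only as a lower bound.

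## Appendix

### A. Proof of Theorem 1

Restrict to the support of $\mathbf w$, since the other users must have zero power. Krause's theorem [1, Theorem 2] gives existence, uniqueness and convergence under two conditions on the set $\{\beta=1\}$.

First, $\mathbf w\circ\mathbf T$ must lie between two positive vectors. This follows from $\mathbf T\ge\mathbf T(\mathbf 0)$ and the boundedness of $\mathcal P$. Second, $\lambda\mathbf p\le\mathbf p'$ with $0\le\lambda\le1$ must imply $\lambda\mathbf T(\mathbf p)\le\mathbf T(\mathbf p')$, strictly if $\lambda<1$. This follows from Assumption 1.

For (2), let $\mathbf p=\mathbf p(\mathbf w)$, $\mathbf p'\in\mathcal P$ and $\lambda=\min_{w_i>0}p_i'/p_i$. Then $\lambda\le\beta(\mathbf p')\le1$. At a minimizing index, $p'_i=\lambda p_i$ and $T_i(\mathbf p')\ge\lambda T_i(\mathbf p)$. Hence $u_i(\mathbf p')\le\tau(\mathbf w)w_i$. ∎

### B. Proof of Lemma 1

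*Part 1).* The event is $\mathbf U\in a\mathbf z+b\Delta$, a set of relative volume $b^{L-1}$.

The other parts use a change of measure. Let $E_i$ be independent exponential variables with rate $\lambda=a/b$. For $\mathbf v\ge\mathbf 0$, put $D=\sum_i\min(E_i,v_i)$. For measurable $f\ge0$,
$$\mathbb E\big[f(\mathbf V)\mathbb 1_{\mathbf V\le\mathbf v}\big]=b^L\,\mathbb E\big[f(\mathbf v-\min(\mathbf E,\mathbf v))\,e^{D/b-|\mathbf v|}\big].\tag{7}$$
It suffices to check one coordinate, using $1/b=1+\lambda$. The right side gives the point $0$ the mass $be^{-\lambda v}e^{v/b-v}=b$. On $(0,v)$ it has density $b\lambda e^{-\lambda(v-x)}e^{(v-x)/b-v}=ae^{-x}$.

*Part 2).* On the event in question, $\mathbf V$ vanishes outside the support of $\mathbf z$. Let $t=\max_{z_i>0}V_i/z_i>0$, which is almost surely attained at a unique index $j$. The event then reads $|\mathbf V|\ge at$.

The condition $V_j=tz_j$ has density $az_je^{-tz_j}$ in $t$. Applying (7) to the other $L-1$ coordinates with $v_i=tz_i$ shows that the probability equals
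$$ab^{L-1}\sum_jz_j\,\mathbb EJ_j,\qquad J_j=\int_0^\infty e^{-\psi_j(t)/b}\,\mathbb 1_{\psi_j(t)\ge0}\,dt,\tag{8}$$
where $\psi_j(t)=bt-\sum_{i\ne j}\min(E_i,tz_i)$.

The function $\psi_j$ starts at zero, tends to infinity and has slope at most $b$. If $t_0$ is its largest zero, then $0\le\psi_j(t)\le b(t-t_0)$ for $t\ge t_0$. Hence $J_j\ge1$. This proves the first bound, and also the second when $a\ge1/8$.

Now suppose $a<1/8$ and $\max_i z_i\le a$. The right derivative of $\psi_j$ is $H(t)-a$, where
$$H(t)=z_j+\sum_{i\ne j}z_i\mathbb 1_{E_i\le tz_i}$$
is nondecreasing. Let $m(t)=\mathbb EH(t)-z_j=\sum_{i\ne j}z_i(1-e^{-\lambda tz_i})$. This function is subadditive and tends to $1-z_j>7a$. Choose $t_1$ with $m(t_1)=7a$, and put $t_2=2t_1+1/\lambda$.

Since $\operatorname{Var}H(t_1)\le7a^2$, Chebyshev's inequality gives $\Pr(H(t_1)<2a)\le7/25$. Since $m(1/\lambda)\le\sum_i z_i^2\le a$, we have $\mathbb EH(t_2)\le16a$, so $\Pr(H(t_2)>41a)\le16/41$. With probability at least $0.32$, neither event occurs.

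In that case, $\psi_j$ has slope at least $-a$ before $t_1$ and at least $a$ afterwards, so $t_0\le2t_1$. Its slope on $[t_0,t_0+1/\lambda]$ is at most $40a$. Therefore
$$J_j\ge\int_0^{1/\lambda}e^{-40\lambda s}\,ds\ge\frac b{41a}.$$
Thus $a\,\mathbb EJ_j\ge0.32\cdot(7/8)/41>1/150$, and (8) gives the claim.

*Part 3).* Put $n=aL$. If $n<1$, then $M\le e$ and any $\mathbf Z$ works, so assume $n\ge1$. The sum $S=|\mathbf V|$ has mean $n$ and variance at most $2n$. Let
$$\Lambda=\{s\ge n/2:\ |s-n|\le6\sqrt n\}.$$
The inequalities of Cantelli and Chebyshev give $\Pr(S\in\Lambda)\ge1-8/9-1/18=1/18$. Let $\mathbf Z$ be $\mathbf V/S$ conditioned on $S\in\Lambda$.

Cover $\Lambda$ by at most $193\sqrt n/b$ intervals $[s-b/16,s]$ with $s\ge n/2$. If $S$ lies in one of them and $\mathbf y\ge a\mathbf V/S$, then $\mathbf V\le\mathbf v=s\mathbf y/a$. By (7), this event has probability at most
$$e^{1/16}\,b^L\,\Pr(s\le\lambda D\le s+a/16).\tag{9}$$
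We show that the last factor is $O(n^{-1/2})$ with an absolute constant. Summing (9) over the intervals then gives $O(b^{L-1})$, as required.

Write $\lambda D=\sum_i D_i$ with $D_i=\min(\lambda E_i,\lambda v_i)$, and let $c_i=\min(\lambda v_i,1)$. Then $\mathbb ED_i\le c_i$ and $\mathbb ED_i^2\le2c_i$. If $\sum_i c_i\le s/2$, Chebyshev's inequality bounds the factor by $4/s\le8/n$.

Otherwise $\sum_i c_i>n/4$, so the indices with $c_i\ge a/8$ contribute at least $n/8$ to this sum. For such an index, each of the events $D_i\le c_i/4$ and $D_i\ge c_i$ has probability at least $c_i/5$. No interval of length $a/16$ meets both ranges.

Let $\mathcal Q(\cdot)$ be the largest probability that a variable lies in a closed interval of length $a/16$. The Kolmogorov–Rogozin inequality [21] states that independent variables satisfy
$$\mathcal Q\Big(\sum_iD_i\Big)\le C_0\Big(\sum_i\big(1-\mathcal Q(D_i)\big)\Big)^{-1/2}$$
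with an absolute constant $C_0$. The sum on the right is at least $n/40$, which completes the proof. ∎

### C. Proof of Lemma 2

Fix $\kappa\in(0,1)$ with $\kappa^2\theta>\theta'$, and let $\eta>0$. The function $W$ is continuous, concave, monotone and homogeneous. It is therefore the infimum of its tangent linear forms at positive points. By compactness of $\Delta$, there is a minimum $f_0$ of finitely many linear forms, with all coefficients at least $\eta/2$, such that
$$W(\boldsymbol\xi)/\theta'\le f_0(\boldsymbol\xi)\le W(\boldsymbol\xi)/\theta'+\eta|\boldsymbol\xi|.$$
Define
$$f(\boldsymbol\xi)=\min\{f_0(\boldsymbol\xi),\ \varphi(\boldsymbol\xi)+2\eta|\boldsymbol\xi|\}.\tag{10}$$

For $\delta>0$, identify $\mathbf p$ with $\boldsymbol\xi=\mathbf p/(\delta\mathbf T(\mathbf 0))$. Each of the constraints $f_0\le1$ and $f\le1$ satisfies Assumption 2, and each function is its own scale. If $\varphi$ is linear, both functions are concave. Both feasible sets lie in $\{|\boldsymbol\xi|\le2/\eta\}$. By continuity of $\mathbf T$, choose δ so small that
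$$\kappa\delta\boldsymbol\xi\le\mathbf u(\mathbf p)\le\delta\boldsymbol\xi$$
on this set.

Let $\mathcal G_\eta$ be the event that some $\boldsymbol\xi>\mathbf 0$ satisfies $W(\boldsymbol\xi)\ge\kappa(\varphi(\boldsymbol\xi)+2\eta|\boldsymbol\xi|)$. Its probability tends to one as $\eta\to0$. On this event, the optimum under $f$ satisfies $W^*\ge\kappa^2\delta$.

Call $\mathbf p\neq\mathbf 0$ *revealing* if $\theta'\varphi(\boldsymbol\xi)<W(\boldsymbol\xi)$. At a nonrevealing point, the second entry of (10) strictly exceeds the first, so $f=f_0$ nearby. This has three consequences.

1) A local call at that point has the same answer under both constraints.
2) If the point answers a max–min call under $f_0$, it has scale one under $f$. By uniqueness in Theorem 1, it answers the same call under $f$.
3) If the point is feasible, then $W(\mathbf u(\mathbf p))\le\delta\theta'$. On $\mathcal G_\eta$, it is therefore not θ-optimal.

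Run an $N$-call algorithm under $f_0$. Record the arguments of its local calls and the answers to its max–min calls. These points are independent of $\varphi$, so with probability at least $1-Nh$ none is revealing. In that case, the run under $f$ with the same random choices is identical, and it fails on $\mathcal G_\eta$.

The average success probability under $f$ is thus at most $Nh+1-\Pr(\mathcal G_\eta)$. Letting $\eta\to0$ gives $Nh\ge1/2$. ∎

### D. Proof of Theorem 2

*Upper bounds.* If one draw satisfies (3) with probability at least $h$, then $\lceil h^{-1}\ln2\rceil$ draws suffice. Lemma 1 gives $h=1/M$ for $\alpha>1$ and $h=a/M$ for $\alpha<1$.

For the remaining bound with $\alpha<1$, if some $z_j>a$, then the $j$th unit vector satisfies (3). Otherwise, $\lceil150M\ln2\rceil\le105M$ draws suffice.

*Lower bounds for $\alpha\ne1$.* Take $\theta'<\theta$, with corresponding values $a'$ and $M'$. For a random $\mathbf Z\in\Delta$, positive if $\alpha<1$, put
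$$\varphi(\boldsymbol\xi)=\max_i\xi_iZ_i^{-1/r}.$$
Taking $\boldsymbol\xi=\mathbf Z^{1/r}$ shows that $\sup W/\varphi\ge1$, where any infinite entries are replaced by numbers tending to infinity. If $\theta'\varphi(\boldsymbol\xi)<W(\boldsymbol\xi)$, then $\mathbf y=(\boldsymbol\xi/W(\boldsymbol\xi))^r$ and $\mathbf Z$ satisfy (3) with $a'$ in place of $a$. We apply Lemma 2 with three choices of $\mathbf Z$.

- For $\alpha>1$, use part 3) of Lemma 1. Then $h=C/M'$.
- For $\alpha<1$, take $\mathbf Z$ uniform on $\Delta$. Then $h=1/M'$.
- For $\alpha<1$, alternatively choose an index $j$ uniformly and set $Z_i=a'/(2L)$ for $i\ne j$. Then (3) forces $y_j>1/2$, so $h=1/L$.

Letting $\theta'\uparrow\theta$ proves (a) and (b).

*The case $\alpha=1$.* Let $t$ be uniform on $[0,A]$, and put
$$\varphi(\boldsymbol\xi)=\frac1L\Big(e^t\xi_1+e^{-t}\xi_2+\sum_{i\ge3}\xi_i\Big).$$
Making the $L$ terms equal gives $W=\varphi$. Suppose that $W(\boldsymbol\xi)=1$ and $\theta'\varphi(\boldsymbol\xi)<1$. The terms have product one, and each is below $L/\theta'$. Hence $e^t\xi_1$ lies between $(L/\theta')^{-(L-1)}$ and $L/\theta'$. Lemma 2 applies with $h=L\ln(L/\theta')/A$, and $A$ is arbitrary. ∎

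### E. Proof of Lemma 3

Write $P=\sum_i y_i^\sigma$, $Q=\gamma\mu\sum_i x_i^{-q}$ and $I=\mathbf x^\top\mathbf y$. Then
$$\rho=\theta\sigma P^{1/\sigma}Q^{-1/q}/I.\tag{11}$$
By (5), $\mathbf X$ has law $B^{-L}e^{Q/\gamma}\nu_1^{\otimes L}$ and $\mathbf Y$ has law $B^{-L}e^{-P}\nu_2^{\otimes L}$. The fixed argument of ρ may be rescaled freely. We use $\sigma+1/\gamma=1$ and $1/\sigma-1/q=1$ throughout.

*Part 1).* Let $S=\sum_i s_i$ be the sum belonging to the fixed vector, namely $P$ if $\mathbf y$ is fixed and $Q$ if $\mathbf x$ is fixed. Let $R=\sum_i R_i$ be the other sum. Let Π be the conditional law of the random vector given the fixed one. Its coordinates are independent, with laws
$$e^{y_i^\sigma-xy_i}\nu_1(dx)\qquad\text{or}\qquad e^{-\mu x_i^{-q}-x_iy}\nu_2(dy).$$
In both cases, the marginal law has density $B^{-L}e^{I+Q/\gamma-P}$ with respect to Π. The weighted arithmetic–geometric mean inequality and (11) give
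$$I+Q/\gamma-P\ \ge\ (I/\sigma)^\sigma Q^{1/\gamma}-P=\big((\theta/\rho)^\sigma-1\big)P.\tag{12}$$

We next estimate moments under Π. Put $G_i=x_iy_i$.

If $\mathbf y$ is fixed, then $\ln\mathbb Ee^{-tG_i}=-s_i((1+t)^\sigma-1)$. For $s_i>0$, we have $R_i=\theta^qs_i(\sigma s_i/G_i)^q$. For $k>0$,
$$\mathbb E(G_i/s_i)^{-k}=\frac1{\Gamma(k)}\int_0^\infty t^{k-1}e^{-s_i((1+t/s_i)^\sigma-1)}\,dt\ \longrightarrow\ \sigma^{-k}$$
as $s_i\to\infty$, because the integrand decreases to $t^{k-1}e^{-\sigma t}$. Also,
$$\mathbb EX_i^{-k}=\frac1{\Gamma(k)}\int_0^\infty t^{k-1}e^{y_i^\sigma-(y_i+t)^\sigma}\,dt$$
is finite and continuous for $y_i\ge0$.

If $\mathbf x$ is fixed, then $G_i$ is compound Poisson with rate $s_i/\gamma$ and $\mathrm{Gamma}(q,1)$ jumps, and $R_i=\theta^{-\sigma}s_i(G_i/(\sigma s_i))^\sigma$. Here $G_i/(\sigma s_i)\to1$ in $L^2$ as $s_i\to\infty$.

In both cases, $\mathbb EI=\sigma S$ and $\operatorname{Var}I=O(S)$. For $k=1,2$, the moment $\mathbb ER_i^k$ is continuous in $s_i\ge0$ and asymptotic to $(\kappa s_i)^k$, with $\kappa=\theta^q$ or $\kappa=\theta^{-\sigma}$, respectively. Thus every $\eta>0$ has a constant $C_\eta$ such that
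$$|\mathbb ER-\kappa S|\le\eta S+C_\eta L,\qquad\operatorname{Var}R\le\eta S^2+C_\eta L.\tag{13}$$

Let $\bar\rho(S)$ be (11) with $R$ and $I$ replaced by their means. It equals $\theta(S/\mathbb ER)^{1/q}$ or $\theta(\mathbb ER/S)^{1/\sigma}$, respectively. It varies continuously as the fixed vector is rescaled, and it is at most one by Jensen's inequality. By (13), there is $A\ge1$, depending only on α and θ, with $\bar\rho(AL)\ge(1+\theta)/2$.

Fix $0<\epsilon<(1-\theta)/2$. Choose the smallest $S\in[\epsilon L,AL]$ with $\bar\rho(S)\ge\theta+\epsilon$. Then either $S=\epsilon L$ or $\bar\rho(S)=\theta+\epsilon$. Since $\theta\le\bar\rho\le1$, the ratio $\mathbb ER/S$ lies in $[\theta^q,\theta^{-\sigma}]$.

By (13), the variances of $R/S$ and $I/S$ tend to zero as $L\to\infty$, uniformly in the fixed vector. For large $L$, the event
$$|\rho-\bar\rho(S)|\le\epsilon,\qquad P\le2S/\theta$$
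therefore has Π-probability at least $1/2$. On this event, $\rho\ge\theta$. Moreover, either $P\le2\epsilon L/\theta$, or both $\rho\le\theta+2\epsilon$ and $P\le2AL/\theta$. In either case, (12) is at least $-4A\epsilon L/\theta^2$.

The required probability is thus at least $\frac12B^{-L}e^{-4A\epsilon L/\theta^2}$. Since ε is arbitrary, part 1) follows.

*Part 2).* Under the marginal laws, $X_i^{-q}$ and $Y_i^\sigma$ have finite positive means. Indeed, both means are constant multiples of the derivative in μ of the series (4). For a large constant $A$, the events $1\le Q\le AL$ and $1\le P\le AL$ therefore have probability tending to one. Condition $\mathbf X$ on the first and $\mathbf Y$ on the second.

Let $s\ge1$ be an integer. If $\mathbf y$ is fixed, scale it so that $P=s$. On the event $\{\rho\ge\theta,\ s\le Q\le s+1\}$, (11) gives $I\le\sigma s$. By (5), this event has unconditioned probability at most
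$$B^{-L}e^{(s+1)/\gamma}\int e^{\sigma s-I}\,d\nu_1^{\otimes L}=e^{1/\gamma}B^{-L}.$$

If $\mathbf x$ is fixed, scale it so that $Q=s$. On $\{\rho\ge\theta,\ s-1\le P\le s\}$, again $I\le\sigma s$. This event has unconditioned probability at most
$$B^{-L}e^{1-s}\int e^{\sigma s-I}\,d\nu_2^{\otimes L}=eB^{-L}.$$
Summing over the $O(L)$ values of $s$ proves part 2). ∎

### F. Proof of Theorem 3

*Lower bound.* Take the conditioned vectors of Lemma 3 for a level $\theta'<\theta$. Set $\varphi(\boldsymbol\xi)=\mathbf Y^\top\boldsymbol\xi/\|\mathbf Y\|_\sigma$ if $\alpha>1$, and $\varphi(\boldsymbol\xi)=\mathbf X^\top\boldsymbol\xi/\|\mathbf X\|_{-q}$ if $\alpha<1$. Then $W/\varphi=\rho$ wherever $W>0$. Lemma 2 applies with $h=O(LB(\theta')^{-L})$. Since $B$ is continuous in θ, the lower bound follows.

*Upper bound.* Rescale the powers so that $\mathbf u(\mathbf p)=\mathbf p$, and take $\theta''\in(\theta,1)$. Let $\mathbf p^*$ be optimal. The function $t\mapsto g_1(t\mathbf p^*)$ is concave, nondecreasing and eventually larger than $\bar g_1$. It is therefore strictly increasing on $[0,1]$. By continuity, some feasible $\mathbf p^\circ>\mathbf 0$ has $W(\mathbf p^\circ)\ge(\theta/\theta'')W^*$.

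The infeasible set is convex and upward closed, and it excludes $\mathbf p^\circ$. Separation gives $\mathbf d\ge\mathbf 0$ such that $\mathbf d^\top\mathbf p^\circ=1$ and $\mathbf d^\top\mathbf p\ge1$ for all infeasible $\mathbf p$. Since $\mathcal P$ is closed, it contains every $\mathbf p\ge\mathbf 0$ with $\mathbf d^\top\mathbf p\le1$. Since $\mathcal P$ is bounded, $\mathbf d>\mathbf 0$.

Thus $\tau(\mathbf w)\ge1/(\mathbf d^\top\mathbf w)$. Let $r'$ be the member of $\{-q,\sigma\}$ other than $r$. The reverse Hölder inequality gives $W(\mathbf p^\circ)\|\mathbf d\|_{r'}\le1$, so
$$W(\mathbf p(\mathbf w))\ge\frac{W(\mathbf w)}{\mathbf d^\top\mathbf w}\ge\frac{\|\mathbf w\|_r\|\mathbf d\|_{r'}}{\mathbf d^\top\mathbf w}\,W(\mathbf p^\circ).$$
Draw $\mathbf w=\mathbf X$ if $\alpha>1$ and $\mathbf w=\mathbf Y$ if $\alpha<1$, using level $\theta''$ and discarding zero draws. By Lemma 3, each call is θ-optimal with probability at least $B(\theta'')^{-L-o(L)}$. Repeating and letting $\theta''\downarrow\theta$ proves the claim. ∎

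### G. Proof of Lemma 4

Suppose that $\tau(\mathbf w)>\tau_0$, and put $\tilde{\mathbf p}=(\tau_0/\tau(\mathbf w))\mathbf p(\mathbf w)$. Monotonicity gives $\tau_0\mathbf w\circ\mathbf T(\tilde{\mathbf p})\le\tilde{\mathbf p}$. The iterates of $\tau_0\mathbf w\circ\mathbf T$ from zero therefore increase to a fixed point below $\tilde{\mathbf p}$. Its scale is less than one.

Conversely, let $\mathbf p$ be a fixed point with $\beta(\mathbf p)<1$. Then $\mathbf p/\beta(\mathbf p)$ is feasible, and its utilities strictly exceed $\tau_0\mathbf w$ on the support of $\mathbf w$. Now apply (2). ∎

### H. Proof of Corollary 1

Written in terms of $\mathbf p$, (10) involves $m\ge1$ linear forms in $f_0$ and $n\ge1$ forms in the second entry. A vector is feasible exactly when one of the first $m$ forms is at most one, or all of the other $n$ forms are.

Let $\mathbf h$ equal each coefficient vector of the first kind with probability $\varepsilon_0/m$, and each of the second kind with probability $\varepsilon_0/(mn)$. These probabilities sum to $\varepsilon_0(1+1/m)\le1$. Give the remaining probability to $\mathbf h=\mathbf 0$.

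Then $\Pr(\mathbf h^\top\mathbf p>1)\le\varepsilon_0$ exactly when the listed forms that are at most one have total probability at least $\varepsilon_0/m$. This is the same feasibility condition. Scales and max–min answers depend only on the feasible set, so the proof of Lemma 2 applies unchanged. ∎
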